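# Inference for High Dimensional Censored Quantile Regression after Arbitrary Screening: The Sharp Trade-off between Sparsity and Screening Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for censored quantile regression with many predictors usually begins with screening. Fei, Zheng, Hong and Li state a Gaussian process limit for a split-and-fuse estimator when the number of signals, $n^a$, and the number of retained predictors, $n^b$, satisfy $a\le b<1/3$. We show that the boundary for such a limit is
$$a^*(b)=\min\{1/2,\ \max(2/5,\ 2-2b)\}.$$
For $a<a^*(b)$ we construct a polynomial time estimator with a Gaussian process limit, and confidence bands that are simultaneous over predictors and quantile levels. For $a>a^*(b)$ no estimator is uniformly root-$n$ consistent. Since $b$ may exceed one, screening and minimum signal conditions can be dropped when $a<2/5$. We also show that the earlier theorem fails for some selectors that it allows, and that selecting on a vanishing fraction of the sample restores the Gaussian limit without any stability assumption.

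## 1 Introduction

A genetic variant may matter for patients who die early and be irrelevant for long-term survivors. Studies of such effects often involve hundreds of patients, thousands of markers and censored follow-up. The analyst typically reduces the markers to a manageable list and then reports confidence intervals over a range of quantile levels. How short must the list be, and how many true signals may it contain?

Censored quantile regression (CQR) is a natural model for these data (Portnoy, 2003; Peng and Huang, 2008). Zheng, Peng and He (2018) developed a penalized version for high dimensions. He et al. (2022) obtained the rate $\sqrt{q\log p/n}$ for a smoothed penalized estimator with $q$ signals when $n\gtrsim q^3\log p$. Their inferential results concern $p<n$.

For uncensored outcomes, high dimensional inference was studied by Belloni, Chernozhukov and Kato (2019) and Giessing and Wang (2023). The process limit of Sun and Xia (2025) needs sparsity below $n^{2/7}$, and the global tests of Jacobson, Ham and Sherwood (2026) use a minimum signal condition. Hong (2023) treats fixed censoring at a single level.

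The closest work is Fei, Zheng, Hong and Li (2023), hereafter FZHL. Their Fused-HDCQR estimator selects variables on half of the data, fits CQR on the other half, and averages over splits. Their Theorem 3 asserts a Gaussian process limit for each coefficient if the selected set has $O(n^{c_1})$ elements, $c_1<1/3$, and contains every signal with probability $1-O\{(p\vee n)^{-1-c_2}\}$.

We improve this theorem in three ways. First, we separate the sparsity $n^a$ from the screening size $n^b$ and find the exact region in which root-$n$ inference is possible.

| Screening size $n^b$ | Attainable sparsity $n^a$, with $a\le b$ |
|---|---|
| $b\le 3/4$ | $a<1/2$ |
| $3/4\le b\le 4/5$ | $a<2-2b$ |
| $b\ge 4/5$, including no screening | $a<2/5$ |

Second, we allow unstable selectors. A counterexample shows that Theorem 3 of FZHL is not correct as stated for such selectors, and we prove that unbalanced splitting removes the problem. Third, our confidence bands hold jointly over all levels and polynomially many predictors.

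Several ingredients are borrowed.

- The one-step correction follows Zhang and Zhang (2014). Approximate inverses that need no sparsity go back to Javanmard and Montanari (2014).
- One of our two algorithms is averaged exponentiated gradient descent (Kivinen and Warmuth, 1997; Nemirovski et al., 2009). Online learning is used for a related purpose in multiaccuracy (Okoroafor, Kleinberg and Kim, 2025).
- The other is a Neumann series with independent samples, as in Agarwal, Bullins and Hazan (2017).
- Bühlmann and Yu (2002) found non-Gaussian limits for bagged thresholding rules. Wang, He and Xu (2020) assume a stability condition for repeated splitting, and Chen, Syrgkanis and Austern (2022) obtain stability from small subsamples.

Section 2 describes the method and Section 3 gives its properties. Section 4 treats variance estimation, and Section 5 concludes. Proofs are in the appendices.

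## 2 Model and Method

### 2.1 High dimensional censored quantile regression

The survival time $T$ and the censoring time $T^c$ are independent given $Z\in\mathbb R^p$, whose first entry is 1. We observe $n$ independent copies of $O=(Y,\Delta,Z)$, where $Y=\log\min(T,T^c)$ and $\Delta=1\{T\le T^c\}$. For fixed $0<\nu<\tau_U<1$, the conditional $\tau$-quantile of $\log T$ is assumed to be
$$\theta(\tau)=Z^\top\beta^*(\tau),\qquad \tau\in[\nu,\tau_U].\tag{1}$$
Put $H(u)=-\log(1-u)$ and $N(y)=\Delta1\{Y\le y\}$. The estimating equation of Peng and Huang (2008) is based on
$$M(\tau)=N\{\theta(\tau)\}-\alpha(\tau),\qquad \alpha(\tau)=\nu+\int_\nu^\tau1\{Y\ge\theta(u)\}\,dH(u).$$
We use the grid $H(\tau_k)=H(\nu)+k\epsilon$, $0\le k\le n$, with $\tau_n=\tau_U$. A subscript $k$ means evaluation at $\tau_k$.

Let $f(y\mid Z)$ and $g(y\mid Z)$ be the derivatives of $P(Y\le y\mid Z)$ and $P(Y\le y,\Delta=1\mid Z)$. Set
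$$\mathbf F_l=E\{f(\theta_l\mid Z)ZZ^\top\},\qquad \mathbf G_l=E\{g(\theta_l\mid Z)ZZ^\top\}.$$
Coefficient errors $\delta_0,\dots,\delta_l$ change the mean of the $l$th estimating equation by about $\mathbf G_l\delta_l+\epsilon\sum_{s<l}\mathbf F_s\delta_s$. A correction at one level must therefore account for all lower levels.

Fix a coordinate $j$ and a level $k$. Let $w_k=1$ and $w_l=\epsilon$ for $l<k$. For a sequence of vectors $\gamma=(\gamma_0,\dots,\gamma_k)$, define
$$\Gamma_l=\sum_{l<s\le k}w_s\gamma_s,\qquad (\mathsf J\gamma)_l=\mathbf G_l\gamma_l+\mathbf F_l\Gamma_l,\qquad \langle\delta,\gamma\rangle=\sum_{l\le k}w_l\delta_l^\top\gamma_l .$$
Exchanging sums gives
$$\sum_{l\le k}w_l\gamma_l^\top\Big(\mathbf G_l\delta_l+\epsilon\sum_{s<l}\mathbf F_s\delta_s\Big)=\langle\delta,\mathsf J\gamma\rangle.\tag{2}$$
Let $\mathbf e_l=1\{l=k\}e_j$, where $e_j$ is the $j$th unit vector. Then $\langle\delta,\mathbf e\rangle=\delta_{kj}$, so we look for $\gamma$ with $\mathsf J\gamma\approx\mathbf e$.

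### 2.2 The corrected fused estimator

Choose $1\le n_0\le n/2$ and put $n_1=\lfloor(n-n_0)/3\rfloor$. Repeat Steps 1–5 independently $B$ times.

1. **Split.** Permute the data at random. Take disjoint parts $D_0$ of size $n_0$ and $D_1,D_2,D_3$ of size $n_1$. Write $\mathbb P_i$ for the average over $D_i$.

2. **Select.** Apply a selector to $D_0$ alone to obtain $\widehat S$. For the target $j$, Steps 3–5 use only the coordinates in $\widehat S\cup\{j\}$.

3. **Fit.** Let $\lambda=n^{-1/2}\log^2n$. For $k=0,\dots,n$ in turn, set $\tilde\alpha_k=\nu+\epsilon\sum_{l<k}1\{Y\ge Z^\top\tilde\beta_l\}$ and
$$\tilde\beta_k\in\arg\min_\beta\ \mathbb P_1\{\Delta(Z^\top\beta-Y)_+-\tilde\alpha_kZ^\top\beta\}+\lambda\|\beta\|_1 .$$

4. **Learn the correction.** Let $K_l=(2h)^{-1}1\{|Y-Z^\top\tilde\beta_l|\le h\}$ and
$$(\mathsf J_O\gamma)_l=K_lZ(\Delta Z^\top\gamma_l+Z^\top\Gamma_l).$$
For each $k$, compute $\hat\gamma$ from $D_2$ by Rule I or Rule II below.

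5. **Correct.** With $\tilde M_l=N(Z^\top\tilde\beta_l)-\tilde\alpha_l$, put
$$\hat\varphi_{jk}=-\sum_{l\le k}w_l(Z^\top\hat\gamma_l)\tilde M_l,\qquad \check\beta_{jk}=\tilde\beta_{kj}+\mathbb P_3\hat\varphi_{jk}.$$

The final estimate $\hat\beta_j(\tau_k)$ is the average of the $B$ values of $\check\beta_{jk}$. All grid quantities are extended to $[\nu,\tau_U]$ as right-continuous step functions. A minimizer or inverse that does not exist is replaced by zero.

**Rule I** (for $a<2/5$ and any $b$). Put $\varepsilon=(2/5-a)/4$ and
$$h=n^{-1/5},\qquad \eta=n^{-3/5},\qquad \mu=n^{-2/5+2\varepsilon},\qquad R=n^{2/5-\varepsilon}.$$
List $D_2$ as $O_1,\dots,O_{n_1}$ and start at $\gamma^1=0$. Let $\xi^i=\mathsf J_{O_i}\gamma^i-\mathbf e$ and $\zeta^i=\eta(\xi^1+\dots+\xi^i)$. Update coordinate $m$ at level $l$ by
$$\gamma^{i+1}_{lm}=\frac{-2R\sinh \zeta^i_{lm}}{\exp(i\eta\mu)+2\sum_{m'}\cosh \zeta^i_{lm'}} .$$
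Return $\hat\gamma=n_1^{-1}\sum_{i\le n_1}\gamma^i$.

**Rule II** (for $a<1/2$ and $a+2b<2$). Put $h=n^{-(a+2-2b)/4}$, $\mu=0$ and $L=\lceil\log n\rceil$. Take $L+1$ disjoint batches of size $\lfloor n_1/(L+1)\rfloor$ from $D_2$. Let $\hat{\mathsf J}_0,\dots,\hat{\mathsf J}_L$ be the batch averages of $\mathsf J_O$. Start at $\gamma^0=0$, iterate
$$\gamma^i=\gamma^{i-1}-\hat{\mathsf J}_0^{-1}(\hat{\mathsf J}_i\gamma^{i-1}-\mathbf e),$$
and return $\hat\gamma=\gamma^L$.

*Remark 1.* Step 3 consists of linear programs and both rules are explicit. Neither rule assumes a sparse inverse of $\mathsf J$ or a model for the censoring time.

## 3 Theoretical Studies

### 3.1 Notation and regularity conditions

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_{L_t}$ is the $L_t$ norm over a new observation. Let $S^*$ be the union of the supports of $\beta^*(\tau)$ over $[\nu,\tau_U]$, and let $q=|S^*|\vee1$. Given $d=d_n$, call a set $S$ *admissible* if $S^*\subseteq S$ and $|S|<d$. The law of $O$ may change with $n$, while $A\ge1$, $\kappa>0$ and $0\le a\le b$ are fixed.

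**(C1)** $P\{Y\le\theta(\nu),\Delta=0\}=0$.

**(C2)** $\|Z\|_\infty\le1$. For every $v$ with at most $d$ nonzero entries, $E(Z^\top v)^2\ge\|v\|^2/A$ and $E|Z^\top v|^3\le A\|v\|^3$.

**(C3)** Almost surely, for every $\tau\in[\nu,\tau_U]$, the densities $f$ and $g$ exist within $\kappa$ of $\theta(\tau)$. Their values at $\theta(\tau)$ lie in $[1/A,A]$. For $|t|\le\kappa$, their values at $\theta(\tau)+t$ and $\theta(\tau)$ differ by at most $A|t|$.

**(C4)** $q\le An^a$, $d\le An^b$, and $\pi_n=P(\widehat S\text{ is not admissible})\to0$.

Only Rule II needs a further moment condition.

**(C5)** $\|Z^\top v\|_{L_t}\le At\|v\|$ for all $t\ge1$ and all $v$ with at most $d$ nonzero entries.

Conditions (C2) and (C3) correspond to (A2), (A6) and (A3) of FZHL. Condition (C1) is the form used by He et al. (2022). It is slightly stronger than (A1) of FZHL, which tolerates early censoring of a fraction $O(n^{-1/2})$ of the sample. Such a fraction can already shift the fit at $\nu$ by the order of its standard error.

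Condition (C4) places no restriction on $p$ or on the stability of the selector. If $p$ is polynomial in $n$, one may keep all predictors. Then $\pi_n=0$ whatever the signal strength, and (C2) is required in all directions.

The *standing assumptions* are (1) and (C1)–(C4), together with either Rule I in its range, or Rule II in its range and (C5). The two ranges together are exactly $a<a^*(b)$. The range of FZHL lies inside that of Rule I.

Positive constants $c,C$ may change between occurrences, and $n$ is large. "With high probability" (w.h.p.) means with probability $1-O(n^{-D})$ for every fixed $D$. Polynomially many such events may thus be intersected.

### 3.2 Theoretical properties of the estimator

We first fix an admissible set $S$ in place of $\widehat S$. Put $r=\sqrt q\,\lambda$ and $\delta_k=\tilde\beta_k-\beta^*_k$.

**Theorem 1** (Consistency). *Under the standing assumptions, w.h.p. $\max_k\|\delta_k\|\le Cr$ and $\max_k\|\delta_k\|_1\le Cq\lambda$.*

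To describe the limit, define vectors supported on $S\cup\{j\}$, for $l=k,k-1,\dots,0$, by
$$\gamma_l^*=\arg\min_v\Big\{\tfrac12v^\top\mathbf G_lv+v^\top(\mathbf F_l\Gamma^*_l-\mathbf e_l)+\mu\|v\|_1\Big\},$$
and let
$$\varphi^S_{jk}=-\sum_{l\le k}w_l(Z^\top\gamma_l^*)M_l .$$
Under Rule II this is the influence function of the linearized Peng–Huang equation on $S\cup\{j\}$.

**Theorem 2** (Linear expansion). *Under the standing assumptions, w.h.p.*
$$\max_k|\check\beta_{jk}-\beta^*_{kj}-\mathbb P_3\varphi^S_{jk}|\le n^{-1/2-c},\qquad \max_k\mathbb P_3(\hat\varphi_{jk}-\varphi^S_{jk})^2\le n^{-c}.$$
*The constants do not depend on $j$ or on the admissible set $S$.*

Set $\varphi_{jk}^S=0$ for inadmissible $S$, and define the nonrandom function
$$\bar\varphi_{jk}=\sum_SP(\widehat S=S)\,\varphi^S_{jk}.$$

**Theorem 3** (Main result). *Suppose that the standing assumptions hold, $n_0/n\to0$, $B\to\infty$, $B\le n^A$ and $B\pi_n\to0$. For every $j$,*
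$$\sup_{\tau\in[\nu,\tau_U]}\Big|\sqrt n\{\hat\beta_j(\tau)-\beta_j^*(\tau)\}-\frac1{\sqrt n}\sum_{i=1}^n\bar\varphi_j(O_i;\tau)\Big|\to0$$
*in probability, and $c\le E\bar\varphi_{jk}^2\le C$. If the covariance function of $\bar\varphi_j$ converges pointwise, then $\sqrt n(\hat\beta_j-\beta_j^*)$ converges weakly in $\ell^\infty[\nu,\tau_U]$ to a mean zero Gaussian process. Every subsequence has a further subsequence along which this happens.*

The proviso on the covariance is needed because the law may change with $n$. The next result shows that the range of exponents cannot be enlarged.

**Theorem 4** (Sharpness). *Fix $\tau_*\in[\nu,\tau_U]$ and $a^*(b)<a\le b$. Let $\mathcal P_n$ consist of the laws with $p=\lfloor n^b\rfloor$ and $q\le n^a$ that satisfy (1), (C1)–(C3) and (C5) with $d=p+1$. If $A$ is large enough and $\kappa$ is small enough, then for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\bar\beta}\ \sup_{P\in\mathcal P_n}P\{|\bar\beta-\beta_2^*(\tau_*)|\ge n^{-1/2+c}\}\ge\tfrac12,$$
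*where the infimum is over all estimators.*

On $\mathcal P_n$, the selector that keeps everything satisfies (C4). Thus screening improves the worst-case sparsity exponent only below size $n^{4/5}$, and its full benefit is reached at size $n^{3/4}$.

Finally, balanced splitting does not give a Gaussian limit in general.

**Theorem 5** (Counterexample). *There are a fixed law and a selector satisfying (A1)–(A7) of FZHL for which the Fused-HDCQR estimate of $\beta_2^*(\nu)$, centered and multiplied by $\sqrt n$, has a non-Gaussian limit. This holds for fixed $B$ and for $B\to\infty$ at most polynomially. It remains true if any fixed fraction $\varpi\in(0,1/2]$ of the data is used for selection.*

## 4 A Variance Estimator and Simultaneous Bands

Index the splits by $t$, and define
$$\hat\Phi_{jk,i}=\frac1B\sum_{t=1}^B\frac n{n_1}1\{i\in D_3^t\}\hat\varphi^t_{jk}(O_i),\qquad \hat s_{jk}^2=\frac1n\sum_{i=1}^n\hat\Phi_{jk,i}^2 .$$
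Let $\mathcal J$ be a nonrandom set of at most $n^A$ coordinates. For independent standard normal $U_i$, let $\hat c_u$ be the conditional $u$-quantile of
$$\max_{j\in\mathcal J,\,k}\ \Big|n^{-1/2}\sum_iU_i\hat\Phi_{jk,i}\Big|\Big/\hat s_{jk}.$$

**Theorem 6.** *Under the conditions of Theorem 3, $\sqrt n\{\hat\beta_j(\tau)-\beta_j^*(\tau)\}/\hat s_j(\tau)$ is asymptotically standard normal for each $j$ and $\tau$. If also $(n_0/n+1/B)\log^4n\to0$, then for $u\in(0,1)$,*
$$P\big\{|\hat\beta_j(\tau)-\beta^*_j(\tau)|\le\hat c_u\hat s_j(\tau)/\sqrt n\ \text{ for all }j\in\mathcal J,\ \tau\in[\nu,\tau_U]\big\}\to u .$$

## 5 Conclusions

Root-$n$ inference after screening is possible for $a<a^*(b)$ and impossible for $a>a^*(b)$. No stability of the selector is needed if it screens successfully on a vanishing fraction of the data. That fraction may vanish arbitrarily slowly.

Some questions remain. We have not treated the boundary $a=a^*(b)$, and we do not know whether (C5) can be removed when $a\ge2/5$. The tuning parameters depend on $a$ and $b$, and we have not studied finite-sample performance.

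## Appendix A: Preliminaries

Shrink $\kappa$ so that $f,g\in[1/(2A),2A]$ within $\kappa$ of each $\theta(\tau)$. Then $P\{Y\ge\theta(\tau)\mid Z\}\ge c$, and the conditional hazard of $\log T$ is at least $1/(2A)$ near $\theta(\tau)$. Hence the cumulative hazard at $\theta(\tau)$ is $H(\tau)$, and $\theta$ is increasing and Lipschitz. By (C2), $\beta^*$ is also Lipschitz, so it suffices to work on the grid.

By (C1) and counting process theory (Fleming and Harrington, 1991), given $Z$, the sequence $(M_l)$ is a bounded mean zero martingale with
$$E(M_0^2\mid Z)=\nu(1-\nu),\qquad c\epsilon\le E\{(M_l-M_{l-1})^2\mid Z\}\le\epsilon.\tag{3}$$
Monotonicity of $\theta$ gives
$$\Big|\alpha_k-\nu-\epsilon\sum_{l<k}1\{Y\ge\theta_l\}\Big|\le\epsilon.\tag{4}$$

We use two standard consequences of $e^y\le1+y+y^2$ for $y\le1$. Let $X_i$ be martingale differences with $|X_i|\le1/t$, and let $W_i\in[0,U]$ be adapted. Each of the following holds with probability at least $1-2e^{-x}$:
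$$\Big|\sum X_i\Big|\le t\sum E_{i-1}X_i^2+x/t,\qquad \sum W_i\le2\sum E_{i-1}W_i+Ux.\tag{5}$$
We also use Gronwall's inequality: if $x_l\le x+C\sum_{s>l}w_sx_s$ for all $l\le k$, then $\max_lx_l\le x\exp(C\sum_sw_s)$.

**Lemma 1.** *For admissible $S$, we have $\max_l(\|\gamma_l^*\|+\mu\|\gamma_l^*\|_1)\le C$. The function $\varphi^S_{jk}$ is centered and satisfies*
$$\|\varphi^S_{jk}\|_{L_3}\le C,\qquad |\varphi_{jk}^S|\le n^{1/2-c},\qquad \|\varphi^S_{jk}-\varphi^S_{jk'}\|_{L_2}^2\le C|k-k'|/n .$$

*Proof.* The optimality condition is
$$(\mathsf J\gamma^*-\mathbf e)_l^\top(u-\gamma_l^*)+\mu\|u\|_1-\mu\|\gamma_l^*\|_1\ge0\tag{6}$$
for all $u$ supported on $S\cup\{j\}$. Taking $u=0$ gives
$$c\|\gamma_l^*\|^2+\mu\|\gamma_l^*\|_1\le C\|\gamma_l^*\|(1+\|\Gamma_l^*\|).$$
Gronwall's inequality proves the first claim. Centering and the $L_3$ bound follow from the martingale property and (C2). The supremum bound holds because $\|\gamma_l^*\|_1\le C/\mu$ under Rule I, and $\|\gamma_l^*\|_1\le C\sqrt d$ with $b<1$ under Rule II.

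Let $k<k'$ and $x=(k'-k)/n$, and let $\gamma,\gamma'$ be the corresponding solutions. By (C3), $\|\mathbf G_k-\mathbf G_{k'}\|\le Cx$ on $S\cup\{j\}$. Adding the two instances of (6) for the top levels gives $\|\gamma_k-\gamma'_{k'}\|\le Cx$. Doing the same at $l<k$ gives
$$\|\gamma_l-\gamma'_l\|\le C\|\Gamma_l-\Gamma_l'\|\le Cx+C\epsilon\sum_{l<s<k}\|\gamma_s-\gamma_s'\|.$$
Thus $\|\gamma_l-\gamma_l'\|\le Cx$. It follows that $\varphi^S_{jk'}-\varphi^S_{jk}$ is within $Cx$ in $L_2$ of $-(Z^\top\gamma_k)(M_{k'}-M_k)$. Now apply (3). ∎

## Appendix B: Proofs of Theorems 1 and 2

All vectors and matrices in this appendix are restricted to $S\cup\{j\}$. Conditional expectations are still taken given the full covariate vector.

### Proof of Theorem 1

Fix a constant $K$, to be chosen last, and put $\rho=K^2q\lambda$. Since $a<1/2$, we have $\rho\to0$.

*Step 1: errors inherited from lower levels.* We claim that w.h.p., for all $l$ and all $v,\delta$ with $\ell_1$ norm at most $\rho$,
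$$\mathbb P_1\big[|Z^\top v|\,1\{|Y-\theta_l|\le|Z^\top\delta|\}\big]\le C(\|v\|+r)(\|\delta\|+r),\tag{7}$$
with $C$ independent of $K$.

We use Maurey's sampling argument. Let $v'$ be the average of $m=\lceil4\rho^2r^{-2}\log n\rceil$ independent vectors in $\{0,\pm\rho e_i\}$, each with mean $v$. Hoeffding's inequality gives $P\{|Z_i^\top(v'-v)|>r\}\le2n^{-2}$ for each observed $Z_i$. Also $E\|v'-v\|^2\le\rho^2/m$. Hence some realization satisfies
$$\max_i|Z_i^\top(v'-v)|\le r,\qquad \|v'-v\|\le r .$$
All realizations lie in a fixed set whose log-cardinality is $O(q\log^2n)$. Approximate $\delta$ by $\delta'$ in the same way.

On the sample, the integrand in (7) is at most
$$(|Z^\top v'|+r)\,1\{|Y-\theta_l|\le|Z^\top\delta'|+r\}.$$
This function is bounded by $\rho+r$ and has mean at most $C(\|v'\|+r)(\|\delta'\|+r)$. The second part of (5) and a union bound prove (7), because $(\rho+r)q\log^2n/n=o(r^2)$.

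*Step 2: curvature.* Let
$$\ell_k(v)=\Delta(\theta_k+Z^\top v-Y)_+-\Delta(\theta_k-Y)_+-\alpha_kZ^\top v .$$
Since $E(M_k\mid Z)=0$, conditions (C2) and (C3) give $E\ell_k(v)\ge c\|v\|^2$ for $\|v\|_1\le\rho$. The loss is Lipschitz in $Z^\top v$. Symmetrization, contraction and the bounded differences inequality therefore give, w.h.p.,
$$\max_k\sup_{\|v\|_1\le\rho}|(\mathbb P_1-E)\ell_k(v)|\le C\rho n^{-1/2}\log n\le r^2 .$$
Sparsity gives $\lambda\|\beta_k^*+v\|_1-\lambda\|\beta_k^*\|_1\ge\lambda\|v\|_1-2r\|v\|$.

*Step 3: induction.* Put $\varrho(v)^2=\|v\|^2+\lambda\|v\|_1$, so that $\varrho(v)\le Kr$ implies $\|v\|_1\le\rho$. Suppose that $\varrho(v)\le Kr$ and $\varrho(\delta_l)\le Kr$ for $l<k$. By (4), (7) and Step 2, the objective at $\beta_k^*+v$ minus its value at $\beta_k^*$ is at least
$$c\varrho(v)^2-C\{\varrho(v)+r\}\Big\{r+\epsilon\sum_{l<k}\varrho(\delta_l)\Big\}.$$
This is positive when $\varrho(v)=C_0\{r+\epsilon\sum_{l<k}\varrho(\delta_l)\}$, for a constant $C_0$ independent of $K$. By convexity, a minimizer exists and every minimizer lies within that radius. Choose $K=C_0\exp[C_0\{H(\tau_U)-H(\nu)\}]$. By induction, the radius is at most $C_0r(1+C_0\epsilon)^k\le Kr$. ∎

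### The learned correction

Condition on $D_1$ and on the conclusion of Theorem 1. Give sequences the norm $\|\gamma\|_{\max}=\max_l\|\gamma_l\|$, and give operators the induced norm.

**Lemma 2.** *Under either rule, w.h.p.,*
$$\|\hat\gamma-\gamma^*\|_{\max}\le n^{-c},\qquad \max_l\|\hat\gamma_l\|_1\le n^{1/2-c},\qquad |\langle\delta,\mathsf J\hat\gamma-\mathbf e\rangle|\le n^{-1/2-c}.$$

*Proof.* Let $\tilde{\mathsf J}=E\mathsf J_O$ and $\mathcal R(\gamma)=\tilde{\mathsf J}\gamma-\mathbf e$. By (C3),
$$E(K_l\mid Z)=f(\theta_l\mid Z)+O(h+|Z^\top\delta_l|),\qquad E(K_l^t\mid Z)\le Ch^{1-t}\quad(t\ge1).$$
The first relation also holds with $\Delta K_l$ and $g$ in place of $K_l$ and $f$. Hölder's inequality and (C2) give $\|\tilde{\mathsf J}-\mathsf J\|\le C(h+r)$. Under both rules $r(h+r)\le n^{-1/2-c}$. Given the first claim, the third therefore reduces to a bound on $\langle\delta,\mathcal R(\hat\gamma)\rangle$.

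*Rule I.* Write "ave" for the average over $i\le n_1$, and let $V=1+\max_l\operatorname{ave}\|\gamma_l^i\|^2$. By construction $\|\gamma_l^i\|_1\le R$, which gives the second claim. Moreover,
$$E_{i-1}\xi^i=\mathcal R(\gamma^i),\qquad \|\xi^i_l\|_\infty\le CR/h,\qquad \operatorname{ave}E_{i-1}\|\xi_l^i\|_\infty^2\le CV/h .$$
Apply (5) with $t=\eta$ and $x=\log^2n$, noting that $\eta R/h=n^{-\varepsilon}$. W.h.p., $\operatorname{ave}\|\xi_l^i\|_\infty^2\le CV/h$ and
$$|\operatorname{ave}\{\xi^i_l-\mathcal R_l(\gamma^i)\}^\top v^i|\le CVn^{-2/5}\log^2n,$$
where $v^i$ is either a fixed coordinate vector or $\gamma_l^i/R$.

The vector $\gamma_l^i/R$ is the mean of the exponential weights distribution on the points $x\in\{0,\pm e_m\}$, with losses $x^\top\xi_l^i+\mu\|x\|_1$. For $N$ points and losses bounded in absolute value by $L_i$ in round $i$, exponential weights has regret at most $\eta^{-1}\log N+\frac\eta2\sum_iL_i^2$ (Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.2). Combining these bounds gives, simultaneously for all $\|u\|_1\le R$,
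$$\operatorname{ave}\big\{\mathcal R_l(\gamma^i)^\top(\gamma_l^i-u)+\mu\|\gamma_l^i\|_1\big\}-\mu\|u\|_1\le n^{-\varepsilon/2}V.\tag{8}$$

By Lemma 1, $\|\gamma_l^*\|_1\le C/\mu\le R$. Take $u=\gamma_l^*$ in (8), and subtract the average of (6) with $u=\gamma_l^i$. With $x_l^2=\operatorname{ave}\|\gamma_l^i-\gamma_l^*\|^2$, this yields
$$cx_l^2\le n^{-\varepsilon/2}V+Cx_l\Big(h+r+\sum_{s>l}w_sx_s\Big).$$
Gronwall's inequality gives $\max_lx_l^2\le n^{-c}V$. Since $V\le C+2\max_lx_l^2$, we conclude that $V\le C$. The first claim follows by convexity.

Next take $u=\pm Re_m$ in (8). Since $\mathcal R$ is affine and $V\le C$, we obtain $R\|\mathcal R_l(\hat\gamma)\|_\infty\le\mu R+C\le2\mu R$. Hence
$$|\langle\delta,\mathcal R(\hat\gamma)\rangle|\le C\mu q\lambda\le Cn^{-1/2-2\varepsilon}\log^2n .$$

*Rule II.* Here $\gamma^*=\mathsf J^{-1}\mathbf e$, and $\|\mathsf J^{-1}\|\le C$ by Gronwall's inequality. The matrices $K_lZZ^\top$ and $\Delta K_lZZ^\top$ have norm at most $Cd/h$, and so do the expectations of their squares. The choice of $h$ gives $n^b/(nh)\le n^{-c}$. The matrix Bernstein inequality (Tropp, 2012) therefore gives $\max_i\|\hat{\mathsf J}_i-\tilde{\mathsf J}\|\le n^{-c}$ w.h.p.

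Put $\tilde\gamma=\tilde{\mathsf J}^{-1}\mathbf e$ and $\mathsf E=\mathrm{Id}-\hat{\mathsf J}_0^{-1}\tilde{\mathsf J}$. Then $\|\tilde\gamma-\gamma^*\|_{\max}\le C(h+r)$, $\|\mathsf E\|\le n^{-c}$, and
$$\gamma^i-\tilde\gamma=\mathsf E(\gamma^{i-1}-\tilde\gamma)-\hat{\mathsf J}_0^{-1}(\hat{\mathsf J}_i-\tilde{\mathsf J})\gamma^{i-1}.$$
Induction gives $\|\gamma^i-\tilde\gamma\|_{\max}\le n^{-c}$ for $i\ge1$. This proves the first two claims.

Let $\Lambda(x)=\langle\delta,\tilde{\mathsf J}x\rangle$ and $\Lambda_i=\Lambda\circ\mathsf E^{L-i}\hat{\mathsf J}_0^{-1}$. Unrolling the recursion gives
$$\langle\delta,\mathcal R(\hat\gamma)\rangle=-\Lambda(\mathsf E^L\tilde\gamma)-\sum_{i=1}^L\Lambda_i\{(\hat{\mathsf J}_i-\tilde{\mathsf J})\gamma^{i-1}\}.$$
The first term is smaller than every power of $n$. By duality, $\Lambda_i(x)=\sum_lu_l^\top x_l$ with $\sum_l\|u_l\|\le Cr$.

Both $(u_l)$ and $\gamma^{i-1}$ are determined by the batches before $i$. Condition on those batches, on the event that the above bounds hold for them. By (C5),
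$$E|u_l^\top(\mathsf J_O\gamma^{i-1})_l|^t\le C_t\|u_l\|^th^{1-t}.$$
The Rosenthal and Minkowski inequalities bound the conditional $L_t$ norm of the $i$th summand by $C_tr\sqrt{L/(nh)}$, for each fixed $t\ge2$. Since $q/(nh)\le n^{-c}$, Markov's inequality with large $t$ proves the third claim. ∎

### Proof of Theorem 2

Condition also on $D_2$ and on the conclusion of Lemma 2. By (C3) and (4),
$$E(\tilde M_l\mid Z)=g(\theta_l\mid Z)Z^\top\delta_l+\epsilon\sum_{s<l}f(\theta_s\mid Z)Z^\top\delta_s+O\Big\{(Z^\top\delta_l)^2+\epsilon\sum_{s<l}(Z^\top\delta_s)^2+\epsilon\Big\}.$$
Identity (2) and Hölder's inequality give $E\hat\varphi_{jk}=-\langle\delta,\mathsf J\hat\gamma\rangle+O(r^2)$. Lemma 2 then yields $|\delta_{kj}+E\hat\varphi_{jk}|\le n^{-1/2-c}$.

Similarly,
$$E\{(\tilde M_l-M_l)^2\mid Z\}\le C\Big(|Z^\top\delta_l|+\epsilon\sum_{s<l}|Z^\top\delta_s|+\epsilon\Big).$$
Therefore
$$\|\hat\varphi_{jk}-\varphi^S_{jk}\|_{L_2}\le C\|\hat\gamma-\gamma^*\|_{\max}+C\sqrt r\le n^{-c}.$$
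This difference is also bounded by $n^{1/2-c}$ in absolute value. Finally,
$$\check\beta_{jk}-\beta_{kj}^*-\mathbb P_3\varphi_{jk}^S=(\delta_{kj}+E\hat\varphi_{jk})+(\mathbb P_3-E)(\hat\varphi_{jk}-\varphi^S_{jk}).$$
Bernstein's inequality and (5), applied on $D_3$, give the two assertions. ∎

## Appendix C: Proofs of Theorems 3 and 6

For $x\in\mathbb R^n$, define the Hilbert norm
$$|x|_*^2=n^{-1}\Big(\sum_ix_i\Big)^2+n^{-1}\sum_ix_i^2 .$$
Let $[\phi,D]\in\mathbb R^n$ have entries $(n/|D|)1\{i\in D\}\phi(O_i)$. Put
$$\Phi_{jk}=B^{-1}\sum_t[\varphi_{jk}^{\widehat S^t},D_3^t],\qquad \Phi^0_{jk}=\{\bar\varphi_{jk}(O_i)\}_{i\le n}.$$

**Lemma 3.** *Let $\mathcal I$ be a set of polynomially many pairs $(j,k)$. For every selector,*
$$E\max_{\mathcal I}|\Phi_{jk}-\Phi_{jk}^0|_*\le C\log(2|\mathcal I|)\big(\sqrt{n_0/n}+B^{-1/2}\big)+n^{-c}.$$

*Proof.* Put $\Lambda=\log(2|\mathcal I|)$. We use two maximal inequalities. First, let $\phi_\iota$, $\iota\in\mathcal I$, be centered functions bounded by $n^{1/2-c}$ and independent of the observations in $D$, where $|D|\ge cn$. Bernstein's inequality gives
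$$E\max_\iota|[\phi_\iota,D]|_*^2\le C\Lambda E\max_\iota\|\phi_\iota\|_{L_2}^2+n^{-c}.\tag{9}$$
Second, for independent copies $X^t$ of a Hilbert-valued array, symmetrization and the Khintchine–Kahane inequality give
$$E\max_\iota\Big\|m^{-1}\sum_{t\le m}X^t_\iota-EX^1_\iota\Big\|^2\le C\Lambda m^{-1}E\max_\iota\|X^1_\iota\|^2.\tag{10}$$

Let $\Phi^\infty=E(\Phi\mid\text{data})$. Given the data, the splits are independent. Hence (10), (9) and Lemma 1 give $E\max|\Phi-\Phi^\infty|_*^2\le C\Lambda^2/B$.

To treat $\Phi^\infty$ we adapt the permutation argument of Hoeffding (1963). Permute the data at random. From the first half take $m=\lfloor n/(2n_0)\rfloor$ disjoint blocks of size $n_0$, and let $S_1,\dots,S_m$ be the sets selected on them. Let $D'$ be the second half, and put
$$\phi=m^{-1}\sum_{u\le m}\varphi^{S_u}-\bar\varphi .$$
Given any one block, $D'$ is a uniform subset of its complement. The same is true of $D_3$ given $D_0$. Therefore
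$$\Phi^\infty-\Phi^0=E([\phi,D']\mid\text{data}).$$
Unconditionally, the $S_u$ are independent copies of $\widehat S$ and are independent of the observations in $D'$. Jensen's inequality, (9) and (10) give $E\max|\Phi^\infty-\Phi^0|_*^2\le C\Lambda^2/m+n^{-c}$. ∎

### Proof of Theorem 3

With probability at least $1-B\pi_n$, all selected sets are admissible. Apply Theorem 2 to each split, conditionally on its $D_0$. With probability tending to one, uniformly over polynomially many $(j,k)$,
$$\sqrt n\{\hat\beta_j(\tau_k)-\beta_{kj}^*\}=n^{-1/2}\sum_i\Phi_{jk,i}+O(n^{-c}),\qquad n^{-1}\sum_i(\hat\Phi_{jk,i}-\Phi_{jk,i})^2\le n^{-c}.\tag{11}$$

Fix $S$ and let $W(k)=\sqrt n\,\mathbb P_3\varphi^S_{jk}$. Chain $k$ through the points $2^m\lfloor k/2^m\rfloor$. At scale $m$ there are $O(n/2^m)$ links, each with variance $O(2^m/n)$ by Lemma 1. Bernstein's maximal inequality bounds the expected largest link by
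$$C\sqrt{2^mn^{-1}\log(2+n/2^m)}+n^{-c}.$$
Summing over the scales gives, for fixed $0<x<1$,
$$E\max_{|k-k'|\le xn}|W(k)-W(k')|\le C\sqrt{x\log(2/x)}+o(1).$$
By convexity, the same bound holds for $n^{-1/2}\sum_i\Phi_{jk,i}$. It also holds for $n^{-1/2}\sum_i\Phi_{jk,i}^0$, since $\bar\varphi$ inherits the bounds of Lemma 1.

Both processes are thus asymptotically equicontinuous. Their difference tends to zero at each level, by Lemma 3 with $|\mathcal I|=1$. It therefore tends to zero uniformly.

The bounded third moments and Lyapunov's theorem give Gaussian finite-dimensional limits whenever the covariances converge. Together with equicontinuity, this proves weak convergence. The covariances are bounded and asymptotically equicontinuous, so the Arzelà–Ascoli theorem gives the subsequence statement.

It remains to bound the variance from below. Let $\bar\gamma_l$ be the mean of $\gamma_l^*$ over $\widehat S$, counted as zero on inadmissible sets. Then $\|Z^\top\bar\gamma_l\|_{L_2}\le C$. By (6),
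$$E\{g(\theta_k\mid Z)Z_jZ^\top\bar\gamma_k\}\ge(1-\mu)(1-\pi_n),$$
so $\|Z^\top\bar\gamma_k\|_{L_2}\ge c$. With $M_{-1}=0$,
$$\bar\varphi_{jk}=-\sum_{s\le k}\Big(\sum_{l=s}^kw_lZ^\top\bar\gamma_l\Big)(M_s-M_{s-1}).$$
The terms are orthogonal, and the inner sum has $L_2$ norm at least $c-C(k-s)\epsilon$. If $k\epsilon$ is below a small constant, the term $s=0$ has variance bounded away from zero by (3). Otherwise, the terms with $(k-s)\epsilon$ below that constant together have this property. ∎

### Proof of Theorem 6

Let $s_{jk}^2=E\bar\varphi_{jk}^2$. By Lemma 1 and Bernstein's inequality, the empirical second moments and cross moments of the $\bar\varphi_{jk}$ are within $n^{-c}$ of their means w.h.p. Lemma 3 and (11) give $\hat s_{jk}/s_{jk}\to1$ in probability. This proves the first assertion.

For the second, put $x_n=(\sqrt{n_0/n}+B^{-1/2})\log n+n^{-c}$, which is $o(1/\log n)$. By Lemma 3 and (11), the studentized maximum differs from
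$$\max_{j,k}\Big|n^{-1/2}\sum_i\bar\varphi_{jk}(O_i)\Big|\Big/s_{jk}$$
by $O_P(x_n\sqrt{\log n})$. By the Gaussian maximal inequality, the multiplier maximum differs by the same order from this expression with $U_i\bar\varphi_{jk}(O_i)$ as summands.

We now use three results for centered vectors in $\mathbb R^N$ with unit variances.

- A normalized sum of $n$ independent copies with entries bounded by $U$ is within $C\{U^2\log^5(Nn)/n\}^{1/4}$ of its Gaussian counterpart, uniformly over rectangles (Chernozhukov et al., 2022, Theorem 2.1).
- Changing a Gaussian covariance entrywise by at most $x<1$ changes the distribution function of the maximum by at most $Cx^{1/3}\log^{2/3}(2N/x)$ (Chernozhukov, Chetverikov and Kato, 2015, Theorem 2).
- A Gaussian maximum falls in any interval of length $x$ with probability at most $Cx\sqrt{\log 2N}$ (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1).

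Here $N$ is polynomial in $n$, $U\le n^{1/2-c}$, and $x_n\log n\to0$. The distribution function of the studentized maximum and the conditional distribution function of the multiplier maximum are therefore uniformly close, in probability, to that of the same Gaussian maximum. The coverage statement follows. ∎

## Appendix D: Proof of Theorem 4

We compare mixtures over sparse supports, as in Cai and Guo (2017). Our mixtures may both be distinguishable from pure noise, so a second moment comparison with pure noise does not suffice. Instead we bound their divergence by the probability of guessing the support. Related links between divergence and recovery appear in Reeves, Xu and Zadik (2019).

### Construction

We will choose $a'<\min(a,1)$ and $b'>0$ with $a'+b'<b$. Put
$$s=\lfloor n^{a'}\rfloor,\qquad J=\lfloor n^{b'}\rfloor,\qquad \rho=\sqrt{s/n},\qquad K=\log n .$$
Let $Z=(1,Z_2,Z_2\sigma)$, where $Z_2$ is Bernoulli$(1/2)$ and $\sigma$ consists of $p-2$ independent uniform signs. Form $s$ disjoint blocks of $J$ signs. The prior chooses $S$ by picking one index uniformly from each block. Let $X=s^{-1/2}\sum_{m\in S}\sigma_m$, and let $\bar X$ be $X$ clipped to $[-K,K]$.

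There is no censoring. If $Z_2=0$, then $Y$ is uniform on $[0,1]$. If $Z_2=1$, then $Y$ has density $f_{\bar X}$, taken from one of two families.

Let $\psi$ be smooth, with values in $[0,1]$, supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $\psi_0$ be smooth, compactly supported in $(0,1)$, and equal to one near a fixed closed interval $\mathcal W$ centered at $\tau_*$. For $|x|\le K$, the two families have quantile functions
$$Q^w_x(u)=Q_w(u)+x\rho\psi_0(u),\tag{12}$$
$$Q^\sharp_x(u)=u+x\rho\psi_0(u)+x\vartheta(u-\tau_*)\psi\{(u-\tau_*)/\ell\},\qquad\vartheta=\ell/K.\tag{13}$$
Here $\ell\to0$, and $Q_w$ is the quantile function of the density $1+w$ on $[0,1]$. In each use, $w$ has integral zero and bounded derivative, and its support shrinks to $\tau_*$.

On $\mathcal W$ the densities are
$$f_x^w(y)=1+w(y-\rho x),\qquad f_x^\sharp(y)=1+\Psi\{x\vartheta,(y-\tau_*-\rho x)/\ell\},\tag{14}$$
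where $1+\Psi(t,\cdot)$ is the derivative of the inverse of $v\mapsto v+tv\psi(v)$. The function $\Psi$ is smooth for small $t$, and it vanishes when $t=0$ or $|v|\ge1$.

All these densities lie in $[1/2,2]$ and are uniformly Lipschitz. For each $x$ they coincide outside $\mathcal W$, where their derivative in $x$ is $O(\rho)$. Each gives mass $|\mathcal W|$ to $\mathcal W$.

Conditioning the signs on $|X|\le K$ changes the law of the sample by at most $2ne^{-K^2/2}$ in total variation. The conditioned law belongs to $\mathcal P_n$. Indeed, its quantiles are linear in $Z$ with at most $s+2$ active coefficients. The moment bounds follow from Khintchine's inequality, and the lower eigenvalue bound survives the conditioning by Cauchy–Schwarz. We may therefore compute with the clipped laws.

The target $\beta_2^*(\tau_*)$ equals $Q_w(\tau_*)-\tau_*$ under (12), and zero under (13).

### A divergence bound

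Let $\mathsf P$ be the prior mixture of the sample laws for a family $f_x$. Let $\mathsf R$ be the mixture obtained by replacing $f_x$ on $\mathcal W$ with a function $\bar f\ge1/2$ that has the same mass and does not depend on $x$. Expand in the signs:
$$f_{\bar X}(y)-\bar f(y)=\sum_{I\subseteq S}c_{|I|}(y)\prod_{m\in I}\sigma_m,\qquad V_t=\binom st\int_{\mathcal W}c_t(y)^2dy .$$

**Lemma 4.** *Suppose that $\int\sup_x|\partial_xf_x(y)|^2dy\le C\rho^2$. Then*
$$\mathrm{KL}(\mathsf P\,\|\,\mathsf R)\le n\sum_{t=0}^sV_t\omega_t,$$
*where $1=\omega_0\ge\omega_1\ge\cdots$, and $\omega_t\le C_{t,M}J^{-t(1-1/M)}$ for all fixed integers $t\ge1$ and $M\ge2$.*

*Proof.* Let $\omega_t$ be the largest probability, under $\mathsf P$, of correctly guessing from the sample the indices chosen in $t$ given blocks.

First reveal which observations satisfy $Z_2=1$ and $Y\in\mathcal W$, and reveal all the other observations in full. This information has the same law under $\mathsf P$ and $\mathsf R$. Then reveal the remaining observations one at a time.

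If the current posterior of $S$ under $\mathsf P$ is $\Pi$, the next observation has density $\sum_S\Pi(S)f_{\bar X}/|\mathcal W|$. Under $\mathsf R$ it has density $\bar f/|\mathcal W|$. By Parseval's identity, their chi-square divergence is at most
$$\frac2{|\mathcal W|}\sum_I\Pi(I\subseteq S)^2\int_{\mathcal W}c_{|I|}^2 .$$
Among the sets $I$ that meet $t$ given blocks once each, $\sum_I\Pi(I\subseteq S)^2\le\max_I\Pi(I\subseteq S)$. This maximum has expectation at most $\omega_t$.

An observation belongs to the second stage with probability $|\mathcal W|/2$, independently of $S$ and of the other observations. The chain rule for KL divergence gives the first claim.

To bound $\omega_t$, also reveal the choices in all other blocks, which leaves $J^t$ hypotheses. As a reference law, replace the $t$ relevant signs in $X$ by independent unobserved signs. Each one-observation likelihood ratio is $1+\chi$, where under the reference law
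$$E\chi=0,\qquad |\chi|\le3,\qquad E\chi^2\le Ct^2\rho^2/s=Ct^2/n .$$
Each sample likelihood ratio $L_I$ therefore satisfies $EL_I^M\le C_{t,M}$. Hence
$$\omega_t\le J^{-t}E\max_IL_I\le C_{t,M}J^{-t+t/M}.\qquad∎$$

### Case 1: $2/5<a\le1/2$ and $a+2b>2$

Choose $a'\in(2/5,a)$ with $a'+2b>2$, and then $b'\in(1-3a'/2,\ b-a')$. Put $\ell=n^\varepsilon s^{-1/2}$. For small $\varepsilon>0$ and large $M$,
$$\ell\to0,\qquad \rho/\ell\le n^{-\varepsilon},\qquad \ell^3\le\rho^2,\qquad n\ell^3J^{-1+1/M}\to0.\tag{15}$$

Let $w_1=Ef^\sharp_{\bar X}-1$ on $\mathcal W$, extended by zero. By (14), it has integral zero, is supported within $2\ell$ of $\tau_*$, and has $i$th derivative $O(\ell^{1-i})$. Define $\mathcal Kv(y)=Ev(y-\rho\bar X)$ and
$$w=\sum_{i=0}^{N-1}(\mathrm{Id}-\mathcal K)^iw_1,\qquad N=\lceil1/\varepsilon\rceil .$$
Since $\|(\mathrm{Id}-\mathcal K)v\|_\infty\le\rho\|v'\|_\infty$, we have $|w|\le C\ell$ and $|w'|\le C$. The function $w$ has integral zero and is supported within $3\ell$ of $\tau_*$. Also
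$$|\mathcal Kw-w_1|=|(\mathrm{Id}-\mathcal K)^Nw_1|\le C/n .$$

Apply Lemma 4 to $f^\sharp$ and to $f^w$, both with $\bar f=1+w_1$. Its hypothesis holds by (14) and $\ell^3\le\rho^2$. In both cases $V_0\le Cn^{-2}$ and $\sum_tV_t\le C\ell^3$. By (15), both divergences from the common reference tend to zero. By Pinsker's inequality, so does the total variation distance between the two mixtures.

It remains to separate the targets. Within $\ell/4$ of $\tau_*$, the distribution function for (13) is
$$\tau_*+\frac{y-\tau_*-x\rho}{1+x\vartheta}.$$
Hence $W_1(y)=\int_0^yw_1$ is affine there. By symmetry of $\bar X$,
$$W_1(\tau_*)=-\rho E\frac{\bar X}{1+\vartheta\bar X}=\rho\vartheta E\frac{\bar X^2}{1-\vartheta^2\bar X^2}\ge\frac{\rho\vartheta}2 .$$
The operator $\mathrm{Id}-\mathcal K$ annihilates affine functions, and $NK\rho\le\ell/4$. Thus $\int_0^{\tau_*}w=W_1(\tau_*)$, and
$$|Q_w(\tau_*)-\tau_*|\ge\frac{\rho\vartheta}4=\frac{n^{-1/2+\varepsilon}}{4\log n}.$$

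### Case 2: $a>1/2$

Choose $1/2<a'<\min(a,1)$ and $0<b'<b-a'$. The variable $\rho X$ lies on a lattice with spacing $2n^{-1/2}$. Let $\ell\asymp n^{-1/4+\varepsilon}$ be a multiple of this spacing, with $\varepsilon>0$ so small that $\ell/\rho\le n^{-\varepsilon}$. Let $\mathcal T$ translate a function to the right by $\ell$, and put
$$w_0(y)=\ell\psi\{2(y-\tau_*)/\ell+1\},\qquad w=(\mathrm{Id}-\mathcal T)^Nw_0 .$$
Then $\int w=0$ and $\int_0^{\tau_*}w=\int w_0\ge\ell^2/2$. Thus $|Q_w(\tau_*)-\tau_*|\ge cn^{-1/2+2\varepsilon}$.

Apply Lemma 4 to $f^w$ with $\bar f=1$. The reference mixture is then (12) with $w=0$, whose target is zero. Choose $t_0$ such that $nJ^{-t_0/2}\to0$. Since $\sum_tV_t\le C$, the terms with $t\ge t_0$ contribute $o(1)$.

For $t<t_0$, replace $\bar X$ by $X$ in $c_t$, with an error smaller than every power of $n$. Condition on the $t$ signs that define $c_t$, and divide the others into $N$ groups of comparable size. The contribution of each group to $\rho X$ has a unimodal lattice law with largest atom $O(s^{-1/2})$. Translation by $\ell$ changes this law by $O(\ell/\rho)$ in total variation.

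Applying one factor $\mathrm{Id}-\mathcal T$ to each group gives $|c_t|\le C_Nn^{-\varepsilon N}$. For a sufficiently large fixed $N$, it follows that $n\sum_{t<t_0}V_t\to0$.

In both cases we have two mixtures over $\mathcal P_n$ whose total variation distance tends to zero and whose targets differ by more than $2n^{-1/2+c}$. Le Cam's two-point argument completes the proof. ∎

## Appendix E: Proof of Theorem 5

Let $(Z_2,Z_3)$ be uniform on $\{(0,0),(1,0),(0,1)\}$, and write $I_0=1-Z_2-Z_3$. Let $\log T$ be uniform on $[0,1]$, independent of $Z$ and uncensored. Then $S^*=\{1\}$.

The selector fits all three coefficients at level $\nu$. It returns $\{1,3\}$ if the coefficient of $Z_3$ is positive, and $\{1\}$ otherwise. The densities are constant, the design is bounded and nonsingular, and screening succeeds with probability one. Thus (A1)–(A7) of FZHL hold with $c_1=0$.

At the initial level $\nu$, the CQR fit is ordinary quantile regression, so each fitted slope is a difference of two sample quantiles. Put $U=\nu-1\{Y\le\nu\}$ and
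$$\phi_1=U\{3Z_2-\tfrac32(I_0+Z_3)\},\qquad \phi_2=\tfrac32U(Z_3-I_0).$$
These functions are uncorrelated. The representation of Bahadur (1966), whose proof gives a remainder below $n^{-2/3}$ w.h.p., yields the following influence functions:

- $\phi_1$ for the coefficient of $Z_2$ when $Z_3$ is omitted;
- $\phi_1+\phi_2$ for that coefficient when $Z_3$ is included;
- $2\phi_2$ for the coefficient of $Z_3$.

Let $\varsigma^2=E\phi_2^2$ and $v=\sqrt{(1-\varpi)/\varpi}$. First fix $B$. Consider the averages of $\sqrt n\phi_2/\varsigma$ over the selection and estimation parts of split $t$. By the multivariate central limit theorem, applied conditionally on the splits, they converge jointly to $W+v\xi_t$ and $W-\xi_t/v$. Here $W,\xi_1,\dots,\xi_B$ are independent standard normal variables. The normalized fused estimator therefore converges to
$$V_B+\frac\varsigma B\sum_{t=1}^B(W-\xi_t/v)1\{W+v\xi_t>0\},$$
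where $V_B$ is Gaussian and independent of the second term. That term is nonconstant and has an atom at zero.

Now let $B\to\infty$. Given the data, the linearized split estimates are independent and identically distributed, and their unconditional second moments are bounded. Their average is thus within $C/\sqrt{B_0}$ in $L_2$ of the average of the first $B_0$. Letting $n\to\infty$ and then $B_0\to\infty$ gives the limit
$$V_\infty+\varsigma\{WF_0(W/v)-v^{-1}F_0'(W/v)\},$$
where $F_0$ is the standard normal distribution function and $V_\infty$ is Gaussian and independent of $W$. The second term is nonconstant and bounded below.

In both cases the second term is not Gaussian. By Cramér's decomposition theorem, a sum of two independent variables is Gaussian only if both are. Neither limit is therefore Gaussian. ∎

## References

Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *J. Mach. Learn. Res.* 18.

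Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37.

Belloni, A., Chernozhukov, V. and Kato, K. (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. *J. Amer. Statist. Assoc.* 114.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.

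Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.

Fei, Z., Zheng, Q., Hong, H. G. and Li, Y. (2023). Inference for high-dimensional censored quantile regression. *J. Amer. Statist. Assoc.* 118, 898–912. arXiv:2107.10959.

Fleming, T. R. and Harrington, D. P. (1991). *Counting Processes and Survival Analysis.* Wiley.

Giessing, A. and Wang, J. (2023). Debiased inference on heterogeneous quantile treatment effects with regression rank scores. *J. R. Stat. Soc. B* 85.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2022). Scalable estimation and inference for censored quantile regression process. *Ann. Statist.* 50.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

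Hong, S. (2023). Censored quantile regression with many controls. arXiv:2303.02784.

Jacobson, T., Ham, D. and Sherwood, B. (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* 132.

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.

Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.

Peng, L. and Huang, Y. (2008). Survival analysis with quantile regression models. *J. Amer. Statist. Assoc.* 103.

Portnoy, S. (2003). Censored regression quantiles. *J. Amer. Statist. Assoc.* 98.

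Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Proc. COLT.*

Sun, J. and Xia, Y. (2025). Minimax rate-optimal inference for individualized quantile treatment effects in high-dimensional models. arXiv:2503.18523.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, J., He, X. and Xu, G. (2020). Debiased inference on treatment effect in a high-dimensional model. *J. Amer. Statist. Assoc.* 115.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zheng, Q., Peng, L. and He, X. (2018). High dimensional censored quantile regression. *Ann. Statist.* 46.
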